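# The Shells of the Minimax Prior for High-Dimensional Gaussian Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax predictor under logarithmic loss is a Bayes mixture whose prior maximizes the mutual information between the parameter and the data. For a Gaussian mean in a ball of $\mathbb R^d$, this prior lives on finitely many concentric shells. One shell is known to suffice in high dimension until the signal-to-noise ratio per coordinate, $S$, reaches about $3.46$. Beyond that point the prior has not been identified, and the known upper bound on the number of shells grows with $d$. We determine the prior for all $S$ up to a constant multiple of $d$, which for the unit ball covers sample sizes $n$ up to a constant multiple of $d^2$. The shells follow the orbit of one explicit map, started at the boundary. For fixed $S$ and large $d$, we obtain their exact number, their radii and the exponents of their weights, away from an explicit sequence of thresholds. For $d\ll n\ll d^2$, the number of shells is $(1+o(1))\,n/(4d)$. This linear law differs from the $n^{2/3}$ law of the one-dimensional problem.

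## 1 Introduction

Sequential prediction under logarithmic loss asks a learner to assign a density to each observation before seeing it. The learner's regret is its expected excess loss over the true distribution. The smallest worst-case regret equals the largest mutual information (MI) between the parameter and the data, and it is attained by the Bayes mixture under the MI-maximizing prior (Haussler, 1997). This prior is the finite-sample reference prior (Bernardo, 1979), and it has been proposed for model selection and pre-training (Mattingly et al., 2018; Gao et al., 2022).

For a fixed model and growing sample size, Jeffreys' prior is asymptotically optimal (Clarke & Barron, 1994). That theory does not describe the optimum when the sample size is comparable to the dimension. **We determine the MI-maximizing prior for a bounded Gaussian mean when the dimension and the sample size grow together.**

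One motivation for this question is the bimodal query for active two-sample testing (Li et al., 2022; 2024). The authors of (Li et al., 2024) fix the law of a binary label given a feature and maximize MI over the law of the queried feature. A linear program shows that only the two extreme features matter. Replacing the feature by a Gaussian mean, and the label by the data, gives our problem.

The optimum now needs more than the extreme points, and we locate its shells one at a time. The radial log-slope of a mixture of shells is linear in the posterior, so it is bounded by the slopes of the mixture's two extreme shells. Every shell is extreme in two groups: the shells from it outward, and the shells from it inward. The two resulting bounds almost coincide, and they determine the next shell. We call this *peeling*.

Our contributions are the following.

- We prove that consecutive shells of the exact optimizer follow an explicit map, with a non-asymptotic error bound. We also determine their weights and the regret of the minimax predictor between consecutive shells.
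- We find all transition thresholds in the proportional regime. Only the first was known.
- We prove that the number of shells is asymptotic to $n/(4d)$ for the unit ball whenever $d\ll n\ll d^2$.

## 2 Related Works

Our optimization problem is also the capacity problem of the peak-constrained Gaussian channel. The author of (Smith, 1971) proved that the scalar optimizer has finite support. The authors of (Shamai & Bar-David, 1995; Rassouli & Clerckx, 2016) proved that the vector optimizer has finitely many shells. Write $A$ for the radius of the ball in noise units. The authors of (Dytso et al., 2020) bounded the number of shells by a quantity of order $A^2$, which diverges when $A^2$ is proportional to $d$. Lower bounds on shell counts through Fisher information appear in (Barletta & Dytso, 2026).

The closest work is (Dytso et al., 2019). Its authors characterized when a single shell is optimal and showed that the critical radius is asymptotic to $1.8609\sqrt d$. This is the first of our thresholds. To our knowledge, it was not known whether the number of shells stays bounded as $d\to\infty$ at any larger value of $A/\sqrt d$.

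The scalar problem is now well understood. The authors of (Mattingly et al., 2018; Abbott & Machta, 2019) predicted order $A^{4/3}$ atoms. Lower bounds were proved in (Wang et al., 2025; Firdaus et al., 2026), and the high-amplitude asymptotics are the subject of arXiv:2612.08808 and arXiv:2612.10235. Individual support transitions are certified in (Liu et al., 2026) and arXiv:2612.20881.

Our results differ from these in two ways.

- They hold uniformly in the dimension, and they improve the order-$A^2$ upper bound by a factor of order $d$, with a matching lower bound.
- They exhibit a different growth law. For $\sqrt d\ll A\ll d$, the exponent of $A$ is $2$ rather than $4/3$.

## 3 Problem Statement and Preliminaries

### 3.1 Notations

A learner observes $n$ independent samples from $\mathcal N(\theta,I_d)$ with $\|\theta\|\le a$. By sufficiency, it is enough to consider
$$Y=X+Z,\qquad Z\sim\mathcal N(0,I_d),\qquad \|X\|\le A=a\sqrt n .$$
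We write $S=A^2/d>0$. An input $x$ has *level* $s=\|x\|^2/d$, and an output $y$ has level $t=\|y\|^2/d$. The *shell* of level $s$ is the uniform distribution on the inputs of that level. A point mass at the origin counts as a shell.

Logarithms are natural. The letters $c,C$ and the notation $O(\cdot)$ refer to absolute constants.

### 3.2 The problem

We use the following known facts (Rassouli & Clerckx, 2016; Dytso et al., 2020). The law maximizing $I(X;Y)$ is a finite mixture of shells. We denote their levels by $s_1>\dots>s_K\ge0$ and their weights by $w_1,\dots,w_K>0$. If $q$ is its output density and $\mathcal C$ is the maximal MI, then the regret satisfies
$$\operatorname{Reg}(x):=D_{\rm KL}\big(\mathcal N(x,I_d)\,\|\,q\big)\le\mathcal C\quad\text{for }\|x\|\le A, \tag{1}$$
with equality on the support.

> **The high-dimensional minimax prior problem:** Determine $K$, the levels $s_j$ and the weights $w_j$ when $d$ is large and $S$ exceeds the single-shell threshold.

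## 4 A Peeling Map

For $s,t\ge0$, let $v=(1+\sqrt{1+4st})/2$, so that $v(v-1)=st$. Define
$$\Psi(s,t)=v-\frac{s+t+1}{2}+\frac12\log\frac{1+s}{v}.$$
An input of level $s$ typically produces an output of level $s+1$. We will see that $d\,\Psi(s,t)$ approximates the output log-density of that shell at level $t$, relative to its value at $s+1$. Direct calculation gives
$$\Psi(s,s+1)=0,\qquad \partial_t\Psi(s,t)=\frac12\Big(\frac sv-1\Big)=\frac{s-1-t}{2(v+t)}. \tag{2}$$
Thus $\Psi(s,\cdot)$ is concave. For $s\ge3$, it is negative at $0$ and has exactly one zero in $(0,s-1)$.

> **The peeling map:** For $s\ge3$, let $T(s)+1$ be the zero of $\Psi(s,\cdot)$ in $(0,s-1)$. Define thresholds by $\sigma_0=0$ and $T(\sigma_{k+1})=\sigma_k$.

The next lemma shows in particular that the thresholds are well defined.

**Lemma 4.1.** *For $s\ge3$,*
$$0\le s-4+\frac2s-T(s)\le\frac{2}{3s(s+1)},\qquad 1-\frac4{s^2}\le T'(s)\le1 .$$
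*Consequently, $s-4\le T(s)\le s-10/3$, and $\sigma_k=4k-\frac12\log k+O(1)$ for $k\ge1$.*

## 5 The Minimax Prior in High Dimension

This section describes the optimizer shell by shell, and then counts the shells in the asymptotic and finite-sample cases.

### 5.1 The optimal prior follows the peeling map

Write $\varepsilon_j=\sqrt{(1+s_j)/d}$.

**Theorem 5.1.** *There are absolute constants $c_0,C>0$ such that the following hold whenever $1+S\le c_0d$.*

*(a) The levels satisfy $s_1=S$ and $s_K\le\sigma_1+C\varepsilon_K$. For every $j<K$,*
$$s_j-s_{j+1}\ge3,\qquad |s_{j+1}-T(s_j)|\le C\varepsilon_j .$$

*(b) For every $j$ with $s_j\ge C\varepsilon_j$,*
$$\log\frac{w_j}{w_1}=\frac d2\log\frac{1+s_j}{1+S}+O(\sqrt d).$$

*(c) If $j<K$ and $x$ has level $s\in[s_{j+1},s_j]$, then*
$$\operatorname{Reg}(x)=\mathcal C-d\,\Psi(s_j,s+1)+O(1/\varepsilon_j).$$

The proof first converts (1) into pointwise conditions on $\log q$. It then applies the two extreme-shell bounds, which locate each shell to within $O(\varepsilon_j)$. A separate curvature argument excludes several shells inside such a window, however small their weights. The complete proof is in Appendix B.

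### 5.2 Asymptotic properties of the optimal prior

**Theorem 5.2.** *Let $d\to\infty$ and $A^2/d\to S_\infty\in(\sigma_{k-1},\sigma_k)$. Then $K=k$ for all large $d$. Moreover, for $1\le j\le k$,*
$$s_j\to T^{\circ(j-1)}(S_\infty),\qquad \frac1d\log w_j\to\frac12\log\frac{1+T^{\circ(j-1)}(S_\infty)}{1+S_\infty},$$
*where $T^{\circ i}$ is the $i$-th iterate of $T$.*

In this regime the boundary shell carries almost all the mass, as the analogy with the bimodal query suggests. The inner shells have exponentially small weights. They keep the regret at interior parameters below $\mathcal C$.

### 5.3 Finite-sample analysis of the number of shells

**Theorem 5.3.** *Suppose $1+S\le c_0d$, and let $E=C(1+S)^{3/2}/\sqrt d$. Then*
$$\sigma_{K-1}-E\le S\le\sigma_K+E,$$
*and*
$$K=\frac S4+\frac18\log(1+S)+O\Big(1+\frac{S^{3/2}}{\sqrt d}\Big).$$

For the unit ball, $S=n/d$, and the theorem has three consequences.

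- If $n=o(d^{4/3})$, then $E\to0$. The count is exact unless $n/d$ is within $E$ of a threshold.
- If $d\ll n\ll d^2$, then $K=(1+o(1))\,n/(4d)$.
- Throughout the stated range, $K$ is of order $1+n/d$.

## 6 Numerical Values

The following rounded values come from evaluating $T$. They are not used in the proofs.

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\sigma_k$ | 3.46 | 7.20 | 11.02 | 14.89 |
| $\sqrt{\sigma_k}$ | 1.86 | 2.68 | 3.32 | 3.86 |

The first column agrees with (Dytso et al., 2019). As an example, take the unit ball with $n=10d$. For large $d$ there are exactly three shells, at levels close to $10$, $6.19$ and $2.50$. The two inner weights are roughly $e^{-0.21d}$ and $e^{-0.57d}$.

## 7 Conclusion

Applying two slope bounds shell by shell identifies the minimax prior for a bounded Gaussian mean in high dimension. This settles the proportional regime and gives the sharp growth law for all sample sizes $d\ll n\ll d^2$. We have not optimized the constants. The proof needs the shells to be well separated relative to the noise, so it does not cover radii $A$ larger than a small multiple of $d$.

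## A Proof of Lemma 4.1 and the Shape of $\Psi$

*Proof of Lemma 4.1.* For $s\ge2$, put $t^\circ=s-3+2/s$. At this point $v=s-1$, so
$$\Psi(s,t^\circ)=\frac12\log\frac{s+1}{s-1}-\frac1s\in\Big(0,\frac1{3s(s^2-1)}\Big],\qquad \partial_t\Psi(s,t^\circ)=\frac1{2(s-1)}. \tag{3}$$
For $s\ge3$, concavity places the zero $T(s)+1$ to the left of $t^\circ$, at distance at most $2/(3s(s+1))$. This is the first claim.

At that zero, write $u=s+1-v$. Since $0<\partial_tv\le s$, we have $0<(s+1)(u-2)\le2/3$. Also $2\partial_s\Psi=t/v-1+1/(1+s)$. Implicit differentiation gives
$$T'(s)=1-\frac{u}{u-1}\cdot\frac{(s+1)(u-2)+1}{s(s+1)},$$
which proves the bounds on $T'$.

Finally, $\sigma_k\ge3k$ and $\sigma_k-\sigma_{k-1}=4-2/\sigma_k+O(\sigma_k^{-2})$. Summing gives $\sigma_k=4k+O(\log(k+1))$. Substituting this estimate and summing again gives the expansion. ∎

From now on, write $L(s)=d/(1+s)$. By (2) and concavity, for $t\ge0$,
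$$d\,\partial_t\Psi(s,t)\ge cL(s)\ \text{ if }t\le s-\tfrac32,\qquad d\,\partial_t\Psi(s,t)\le-cL(s)\ \text{ if }t\ge s-\tfrac12. \tag{4}$$

**Lemma A.1.** *With $L=L(s)$, the following hold.*

1. *If $s\ge3$ and $T(s)+1\le t\le s+1$, then $d\,\Psi(s,t)\ge cL\min\{t-T(s)-1,\ s+1-t\}$.*
2. *If $s\ge3$ and $0\le t\le T(s)+1$, then $d\,\Psi(s,t)\le-cL\,(T(s)+1-t)$.*
3. *If $s\le3$ and $1\le t\le s+1$, then $d\,\Psi(s,t)\ge cL\,(s+1-t)$.*

*Proof.* Parts 1 and 2 follow from (4), concavity, and $s-3\le T(s)+1\le s-7/3$.

For part 3, concavity reduces the claim to $\Psi(s,1)\ge cs$. For $s\le3/2$, this follows from (4). For $3/2\le s\le2$, equation (2) gives $\Psi(s,1)>0$. For $2\le s\le3$, the same follows from (3), because $t^\circ<1$. Compactness of $[3/2,3]$ completes the proof. ∎

## B Proof of Theorem 5.1 and Its Preliminaries

The constant $c_0$ is chosen last. Since $d\ge L(s)\ge1/c_0$ on $[0,S]$, both quantities may be assumed larger than any absolute constant.

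### B.1 Some preliminaries on shells

Let $g_s(t)$ be the output log-density of the shell of level $s$, at a point of level $t$. Let $B(x)=\mathbb E e^{xU_1}$ for $U$ uniform on the unit sphere. Then
$$g_s(t)=-\frac d2\log2\pi-\frac d2(s+t)+\log B\big(d\sqrt{st}\big).$$
Here $B'/B=I_{d/2}/I_{d/2-1}$ is a ratio of modified Bessel functions. We use the bounds of (Amos, 1974): for $\nu\ge0$ and $x>0$,
$$\frac{x}{\nu+1+\sqrt{x^2+(\nu+1)^2}}\le\frac{I_{\nu+1}(x)}{I_\nu(x)}\le\frac{x}{\nu+\sqrt{x^2+\nu^2}}.$$
At $x=d\sqrt{st}$, they give $x/(dv)\le B'/B\le x/(dv-2)$. Hence
$$0\le g_s'(t)-d\,\partial_t\Psi(s,t)\le\frac{2s}{v^2}\le2\min\{s,1/t\}. \tag{5}$$
Combining (2), (4) and (5), for $s\in[0,S]$ and $t\ge0$ we have
$$g_s'(t)\ge cL(s)\ \text{ if }t\le s-\tfrac32,\qquad g_s'(t)\le-cL(s)\ \text{ if }t\ge s-\tfrac12, \tag{6}$$
$$|g_s'(t)|\le CL(s)\quad\text{and}\quad g_s(t)-g_s(s+1)=d\,\Psi(s,t)+O(1)\quad\text{if }|t-s|\le6. \tag{7}$$

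Let $h$ be the differential entropy of $q$. For a set $J$ of shell indices, define
$$\ell_J(t)=h+\log\sum_{i\in J}w_ie^{g_{s_i}(t)},\qquad H_J(t)=\ell_J(t)+\frac{d}{2}\,t,$$
with $\ell_\emptyset=-\infty$. We omit $J$ when it contains all indices, and write $\ell_{\le j}$, $\ell_{\ge j}$ and so on for ranges of indices.

The function $\log B$ is convex and nondecreasing on $[0,\infty)$. This has two consequences.

- **Convexity.** $H_J$ is a nondecreasing convex function of $\sqrt t$, because sums of log-convex functions are log-convex.
- **Extreme shells.** The slope $g_s'(t)$ is nondecreasing in $s$. Since $\ell_J'$ is a convex combination of the slopes of its members,
$$g'_{\min_{i\in J}s_i}(t)\le\ell_J'(t)\le g'_{\max_{i\in J}s_i}(t). \tag{8}$$

### B.2 Some statistical preliminaries

For $k=0,1,2$, let $\tau_k=\chi^2_{d+2k}(ds)/d$, where $\chi^2_m(\lambda)$ is a noncentral chi-square variable. Then $\tau_0$ is the output level of an input of level $s$, and
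$$\mathbb E\tau_0=s+1,\qquad \mathbb E(\tau_k-s-1)^2\le4/L(s). \tag{9}$$
Define $F(s)=\mathbb E\,\ell(\tau_0)$. This equals $\mathcal C-\operatorname{Reg}(x)$ at inputs of level $s$, so (1) reads
$$F\ge0\text{ on }[0,S],\qquad F(s_j)=0\text{ for all }j. \tag{10}$$
The noncentral chi-square densities satisfy $\partial_\lambda p_m=(p_{m+2}-p_m)/2=-\partial_xp_{m+2}$. Integration by parts therefore gives
$$F'(s)=\mathbb E\,\ell'(\tau_1),\qquad F''(s)=\mathbb E\,\ell''(\tau_2). \tag{11}$$

**Lemma B.1.** *For every $N$ there is $c_N>0$ such that, for all sufficiently large $d$ and all $s\ge0$, the density of $\tau_2$ is at least $c_N\sqrt{L(s)}$ on $|t-s-1|\le N/\sqrt{L(s)}$.*

*Proof.* The variable $\chi_m^2(\lambda)$ is a sum of $m$ independent copies of $(Z_1+\sqrt{\lambda/m})^2$. Their standardized third absolute moments are bounded uniformly. The standardized sum is thus asymptotically normal along every sequence with $m\to\infty$, whatever the values of $\lambda$.

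For $m\ge8$, the characteristic function of $\chi_m^2(\lambda)$ has modulus
$$(1+4\omega^2)^{-m/4}\exp\Big(-\frac{2\lambda\omega^2}{1+4\omega^2}\Big)\le\frac{(1+4\omega^2)^{1-m/4}}{1+(4+2\lambda)\omega^2}\le\frac1{1+(m+2\lambda)\omega^2}.$$
After standardization, this bound is $1/(1+\omega^2/2)$, which is integrable. By Fourier inversion and dominated convergence, the standardized densities converge uniformly to the normal density, uniformly in $\lambda$. The claim follows because $\tau_2$ has mean $s+1+4/d$ and variance comparable to $1/L(s)$. ∎

### B.3 Pointwise optimality conditions

**Lemma B.2.** *Let $s\in[0,S]$, $t_0=s+1$, $L=L(s)$ and $W=[t_0-\frac14,t_0+\frac14]$.*

1. *If $\ell_J\ge-L$ somewhere on $W$, then $|\ell_J|+|\ell_J'|\le CL$ on $W$. This hypothesis holds for $\ell$.*
2. *$-C\le F(s)-\ell(t_0)\le C\sqrt L$.*
3. *$\ell'(t)\ge-CL(1+|t-t_0|)$ for all $t>0$.*
4. *The negative part of $\ell''$ satisfies $\mathbb E[\ell''(\tau_2)]_-\le CL$.*

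*Proof.* We first establish two auxiliary bounds.

**A tangent bound.** Convexity in $\sqrt t$ and $H_J'\ge0$ give
$$H_J(t)\ge H_J(t_0)+H_J'(t_0)\Big[(t-t_0)-\frac{(t-t_0)^2}{t_0}\Big].$$
Take expectations at $t=\tau_0$, and use (9) and $\ell_J\le\ell$. For every $s\in[0,S]$, this yields
$$\ell_J(s+1)\le F(s)+\frac4dH_J'(s+1). \tag{12}$$

**A global upper bound.** For each integer $m\ge0$, let $J_m=\{i:m\le s_i<m+1\}$. Suppose $i\in J_m$. By (6), $\ell_{J_m}'(s_i+1)\le0$. Hence (10) and (12) give $\ell_{J_m}(s_i+1)\le2$. Integrating the slope bounds (6) and (7) from that point gives
$$\ell_{J_m}(t)\le L(m)\,(C-c|t-m|)\qquad\text{for all }t\ge0.$$
Exponentiate and sum over $m$. The terms with $|t-m|\ge2C/c$ have a bounded sum, because $L(m)\ge1$. There are boundedly many other terms, and each is at most $\exp(C'd/(1+t))$. Therefore
$$\ell(t)\le C\Big(1+\frac d{1+t}\Big)\le CL(1+|t-t_0|). \tag{13}$$

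**Part 1.** Put $u=\sqrt{t_0}(\sqrt t-\sqrt{t_0})$. On $|t-t_0|\le1/2$, this change of variable and its inverse have bounded derivatives. The function
$$\ell_J+\tfrac12Lu^2=H_J-d\,(t_0/2+u)$$
is convex in $u$. It is at most $CL$ on this interval by (13), and at least $-L$ at a point of $W$. The set $W$ stays a fixed distance from the interval's endpoints. Convexity therefore bounds the function and its derivative by $CL$ in absolute value on $W$.

For the full mixture, (9), (10) and (13) give
$$0\le F(s)\le\mathbb P(\tau_0\in W)\max_W\ell+C.$$
Since $\mathbb P(\tau_0\in W)\ge1/2$, we get $\max_W\ell\ge-2C\ge-L$.

**Part 2.** Part 1 gives $H'(t_0)\le Cd$, so (12) gives the lower bound. Part 1 and (13) also give $\ell(t)\le\ell(t_0)+CL|t-t_0|$ for all $t\ge0$. Taking expectations gives the upper bound.

**Part 3.** Applying part 1 at every level gives $|\ell'(t)|\le Cd/t$ on $[3/4,S+5/4]$. Beyond this interval, $\ell'\le0$ by (6). Thus $H'\le Cd$ on $[3/4,\infty)$. Convexity in $\sqrt t$ gives $\ell''\ge-H'/(2t)$, so
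$$\ell''(t)\ge-Cd/t\qquad\text{for }t\ge3/4. \tag{14}$$
For $t\ge t_0$, the claim follows by integrating (14) from $t_0$. For $3/4\le t\le t_0$, use $d/t\le CL(1+|t-t_0|)$. For $t<3/4$, use $\ell'\ge-d/2$ and $d\le L(1+|t-t_0|)$.

**Part 4.** The inequality $d/t\le CL(1+|t-t_0|)$ holds for all $t\ge3/4$. By (9) and (14), the event $\tau_2\ge3/4$ thus contributes at most $CL$.

For $t<3/4$, equations (2) and (5) give $H'\le dS/2+2S\le d^2$, so $\ell''\ge-d^2/t$. The variable $\tau_2$ stochastically dominates $\chi_d^2/d$. Hence $\mathbb E\tau_2^{-2}\le C$ and $\mathbb P(\tau_2<3/4)\le e^{-cd}$. By Cauchy–Schwarz, this event contributes $O(1)$. ∎

Write $t_j=s_j+1$. Part 2 and (10) give the pointwise conditions
$$\ell(s+1)\ge-C\sqrt{L(s)}\ \text{ for }s\in[0,S],\qquad \ell(t_j)\le C\ \text{ for all }j. \tag{15}$$
Together with (6) and (8), they imply
$$\ell_{\ge j}(t)\le C-cL(s_j)(t-t_j)\qquad\text{for }t\ge t_j. \tag{16}$$
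We will also use the following elementary fact: if $\ell_J(t)\le\ell(t)-1$, then $\ell_{J^c}(t)\ge\ell(t)-1$.

### B.4 Shells do not cluster

Call an index $j$ *separated* if $j=1$ or $s_{j-1}\ge s_j+3$. For a separated $j\ge2$, compare the outer shells with level $s_j+3$ using (6) and (8). This gives an absolute $c_1>0$ with
$$\ell_{<j}'(t)\ge c_1L(s_j)\qquad\text{for }0\le t\le t_j+\tfrac12. \tag{17}$$

**Lemma B.3.** *We have $s_1=S$. Moreover, fix any $M>0$. If $c_0$ is small enough and $j$ is separated, then no shell has its level in $[s_j-M\varepsilon_j,s_j)$.*

*Proof.* Write $L=L(s_j)$ and $\varepsilon=\varepsilon_j=L^{-1/2}$.

**The case $j=1$.** Let $\max\{0,s_1-1\}\le s\le s_1$ and $t_0=s+1$. By (8), $\ell'\le g_{s_1}'$. For $t\ge t_0-1/2$, this is at most $-cL$ by (6). For $t<t_0-1/2$, equations (2) and (5) bound it by
$$\frac{d\,|t-t_0|}{2(1+t)}+2(1+|t-t_0|)\le CL(t-t_0)^2.$$
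By (9) and (11), $F'(s)\le-cL/2+C<0$. Now (10) forces $s_1=S$, and $F$ has no other zero within distance $1$ of $s_1$.

**The case $j\ge2$.** By (15) and (16), there is an absolute $M_0$ such that $\ell_{\ge j}\le\ell-1$ at $t_j+M_0\varepsilon$. Hence $\ell_{<j}\ge-C\sqrt L$ there. For each fixed $u\ge M_0$, equations (15) and (17) then give
$$\ell(t_j+u\varepsilon)-\ell(t_j)\ge\big(c_1(u-M_0)-C\big)\sqrt L.$$
By the mean value theorem, there are an absolute $M_1$ and a point $t^*\in[t_j,t_j+M_1\varepsilon]$ with $\ell'(t^*)\ge c_1L/2$.

Now take $s\in[s_j-M\varepsilon,s_j]$ with $s\ge0$, so that $L\le L(s)\le2L$. Let $U=[s+1-N\varepsilon,\,s+1+N\varepsilon]$, where $N\ge M+M_1$ is a large constant. Then $t^*\in U$, and there are two possibilities.

- Suppose $\ell'\ge c_1L/4$ throughout $U$. By (9), (11) and Lemma B.2(3), $F'(s)\ge c_1L/8-CL/N$. We fix $N$ so that this is positive.
- Otherwise, $\int_U|\ell''|\ge c_1L/4$. By (11), Lemma B.1 and Lemma B.2(4),
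$$F''(s)=\mathbb E|\ell''(\tau_2)|-2\,\mathbb E[\ell''(\tau_2)]_-\ge c_N'L^{3/2}-CL,$$
with $c_N'>0$ depending only on $N$. This is positive when $c_0$ is small.

So at every such $s$, either $F'(s)>0$ or $F''(s)>0$. Between two zeros, the nonnegative function $F$ would have an interior maximum, where $F'=0$ and $F''\le0$. Therefore $s_j$ is its only zero in this interval. ∎

### B.5 Proof of Theorem 5.1

*Proof.* Fix a separated index $j$, and write $L=L(s_j)$ and $\varepsilon=\varepsilon_j$. The first four parts prove (a) by induction on $j$. They use only the fact that $j$ is separated, so their constants do not grow with $j$. The last two parts prove (b) and (c).

**Part 1: the inner group is large at $t_j$.** We show that, for an absolute $M_2$,
$$\ell_{\ge j}(t_j)\ge-C\sqrt L\qquad\text{if }j=1\text{ or }s_j\ge M_2\varepsilon. \tag{18}$$
For $j=1$, this is (15). For $j\ge2$, put $t=t_j-M_2\varepsilon\ge1$. By (15) and (17),
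$$\ell_{<j}(t)\le C-c_1M_2\sqrt L,\qquad \ell(t)\ge-C\sqrt L .$$
For large $M_2$, it follows that $\ell_{\ge j}(t)\ge-C\sqrt L-1$. Lemma B.2(1) then bounds the slope of $\ell_{\ge j}$ by $CL$ between $t$ and $t_j$, which proves (18).

If $j<K$, Lemma B.3 gives $s_j\ge M_2\varepsilon$. So (18) applies to every separated $j<K$.

**Part 2: the two extreme-shell bounds.** Shell $j$ is the innermost member of $\{1,\dots,j\}$ and the outermost member of $\{j,\dots,K\}$. By (8),
$$\ell_{\ge j}'\le g_{s_j}'\le\ell_{\le j}'.$$
Integrate from $t$ to $t_j$ and use (7), (15) and (18). For $\max\{0,s_j-5\}\le t\le t_j$, we obtain
$$\ell_{\le j}(t)\le d\,\Psi(s_j,t)+C, \tag{19}$$
and, if $j<K$,
$$\ell_{\ge j}(t)\ge d\,\Psi(s_j,t)-C\sqrt L. \tag{20}$$

**Part 3: an upper bound on the next level.** Suppose $j<K$, and recall that $t_{j+1}\ge1$ and $\ell(t_{j+1})\le C$. If $s_j<3$, then (20) and Lemma A.1(3) give $s_j-s_{j+1}\le C\varepsilon$. This contradicts Lemma B.3, so $s_j\ge3$.

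If $s_{j+1}\ge T(s_j)$, then (20) and Lemma A.1(1) give
$$\min\{s_{j+1}-T(s_j),\ s_j-s_{j+1}\}\le C\varepsilon.$$
Lemma B.3 excludes $s_j-s_{j+1}\le C\varepsilon$. In all cases, Lemma 4.1 now gives
$$s_{j+1}\le T(s_j)+C\varepsilon\le s_j-3.$$
Thus $j+1$ is separated. Since $1$ is separated, every index is.

**Part 4: existence of the next shell, and a lower bound on its level.** Suppose $s_j\ge3$ and $T(s_j)\ge M_3\varepsilon$, where $M_3$ is a large absolute constant. Put $t=T(s_j)+1-M_3\varepsilon\ge1$. By (19) and Lemma A.1(2),
$$\ell_{\le j}(t)\le C-cM_3\sqrt L.$$
Since $L(t-1)\le6L$, equation (15) gives $\ell(t)\ge-C\sqrt L$. For large $M_3$, it follows that $\ell_{>j}(t)\ge-C\sqrt L-1$. In particular, $j<K$.

Applying (16) to $j+1$ now gives $t_{j+1}\ge t-C\varepsilon$, and therefore
$$s_{j+1}\ge T(s_j)-C\varepsilon.$$
If $j<K$ and $T(s_j)<M_3\varepsilon$, the same bound holds because $s_{j+1}\ge0$.

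The argument also shows that $s_K<3$ or $T(s_K)<M_3\varepsilon_K$. Since $\sigma_1>3$ and $T'\ge5/9$, we get $s_K\le\sigma_1+C\varepsilon_K$. This completes (a).

**Part 5: the weights.** Suppose (18) applies to $j$. If $j<K$, then (16) and (a) give $\ell_{>j}(t_j)\le C-3cL$. If $j=K$, that group is empty. In both cases, (15) and (18) yield
$$h+\log w_j+g_{s_j}(s_j+1)=O(\sqrt L).$$
Integrating (5) over $[0,s+1]$ gives
$$g_s(s+1)=-\frac d2\log\big(2\pi e(1+s)\big)+O(\log(2+s)).$$
Subtract the resulting identities for $j$ and $1$. Since $L\le d$ and $S\le d$, this proves (b).

**Part 6: the regret.** Let $j<K$ and $t\in[t_{j+1},t_j]$. By (16), $\ell_{>j}(t)\le C$. By (a), (2) and Lemma A.1(1), $d\,\Psi(s_j,t)\ge-C\sqrt L$. Combining these with (19) and (20) gives
$$\ell(t)=d\,\Psi(s_j,t)+O(\sqrt L).$$
Lemma B.2(2), with $L(t-1)\le6L$, proves (c). ∎

## C Proofs of Theorems 5.2 and 5.3

*Proof of Theorem 5.3.* Theorem 5.1(a) gives $s_j\ge3(K-j)$, so $K\le1+S/3$. Define
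$$a_j=(s_j-\sigma_{K-j+1})_+,\qquad b_j=(\sigma_{K-j}-s_j)_+.$$
Then $a_K\le C\varepsilon_1$ and $b_K=0$.

For $j<K$, the numbers $s_j$, $\sigma_{K-j}$ and $\sigma_{K-j+1}$ are all at least $3(K-j)$. The mean value theorem, Lemma 4.1 and Theorem 5.1(a) give
$$\Big(1-\frac4{9(K-j)^2}\Big)a_j\le a_{j+1}+C\varepsilon_1,$$
and the same inequality for $b_j$. The product $\prod_{m\ge1}(1-4/(9m^2))$ is positive. Hence
$$\max\{a_1,b_1\}\le CK\varepsilon_1\le C(1+S)^{3/2}/\sqrt d .$$
Since $s_1=S$, this is the first claim.

Lemma 4.1 now gives $S=4K-\frac12\log K+O(1+E)$. Because $E\le C\sqrt{c_0}\,(1+S)$, the numbers $K$ and $1+S$ are comparable when $c_0$ is small. Thus $\log K=\log(1+S)+O(1)$, and the second claim follows. ∎

*Proof of Theorem 5.2.* Here $E\to0$, so Theorem 5.3 forces $K=k$ for large $d$. Theorem 5.1(a) and the continuity of $T$ give the limiting levels. These are all positive, because $S_\infty>\sigma_{k-1}$. Theorem 5.1(b) therefore applies to every shell. It gives $w_j/w_1\to0$ for $j\ge2$, hence $w_1\to1$, and then the stated exponents. ∎
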